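# Determinants of hermitian random matrices and random matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric, complex hermitian and quaternion self-dual matrices with independent centred gaussian elements of arbitrary variances. For each of the three fields, the mean of a certain ratio of determinants is shown to equal, at every finite order, an average in a random minimum matching problem. In the complex case this gives exact formulas for the mean logarithm of the determinant and for the Stieltjes transform of the mean density of states. We deduce that for complex gaussian hopping on the triangular lattice, and on other non-bipartite graphs satisfying an expansion and a growth condition, the mean spectral weight of $[-\varepsilon,\varepsilon]$ is of order exactly $\varepsilon$. This holds uniformly in the volume and needs no diagonal disorder. When all variances are equal we also find the exact law of the matching optimum.

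## 1. Introduction and results

Let $V=\{1,\dots,n\}$ and let $(s_{jk})$ be any symmetric array of non-negative numbers. We consider an $n\times n$ matrix $H=H^\dagger$ with real, complex or quaternion elements, and put $\beta=1,2,4$ in the three cases. The real parameters of $H$ are independent centred gaussian variables. The element $h_{jj}$ has variance $s_{jj}$, and for $j<k$ each of the $\beta$ components of $h_{jk}$ has variance $s_{jk}/2$. Averages are written $\langle\cdot\rangle$.

For equal variances much is known about random determinants. Cicuta and Mehta [1] expressed the density of the determinant of a real, complex or quaternion matrix without symmetry as a Meijer G-function, and found the large $n$ limit of its $n$-th root. Hermitian matrices were treated in [2] and real symmetric ones in [3]. These calculations depend on rotational invariance. For unequal variances one has asymptotic results under conditions on the $s_{jk}$ [4, 5], and supersymmetric integrals with complex integrands [6]. Here we obtain an exact representation by a positive measure, valid for all $s_{jk}$.

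For the three fields at once we use the determinant of Moore and Dyson [7],
$$\det H=\sum_{\sigma}\ \prod_{(j_1\dots j_m)}(-1)^{m-1}\,{\rm Re}\,(h_{j_1j_2}h_{j_2j_3}\cdots h_{j_mj_1}). \tag{1.1}$$
The sum is over permutations and the product is over their cycles. For $\beta=1,2$ this is the ordinary determinant. It is a polynomial in the real parameters of $H$, and we extend it to complex values of these parameters. If $D={\rm diag}(\eta_j)$ with all $\eta_j>0$, then
$$\det(D+iH)=\det D\,\prod_k(1+ix_k),$$
where the $x_k$ are the eigenvalues of $D^{-1/2}HD^{-1/2}$. Powers are defined by taking the principal value in each factor.

The matching problem is as follows. There are three kinds of *bonds*. Each is identified with a vector $a\in\mathbb R^V$ and has a rate $c_a$:

| bond | vector $a$ | rate $c_a$ |
|---|---|---|
| monomer $j$ | $e_j$ | $\eta_j$ |
| loop $jj$ | $2e_j$ | $s_{jj}/2$ |
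| edge $jk$, $j\ne k$ | $e_j+e_k$ | $s_{jk}$ |

Bonds of rate zero are discarded. The others carry independent exponential variables $\xi_a$, with $P(\xi_a>x)=e^{-c_ax}$.

A *cover* of $U\subset V$ is a partition of $U$ into pieces of four kinds:

- a monomer, of cost $\xi_j$;
- a loop, of cost $\sqrt{\xi_{jj}}$;
- a dimer, that is a single edge, of cost $\xi_{jk}$;
- a cycle of odd length at least three, of cost $\prod\sqrt{\xi_{jk}}$ over its edges.

The cost of a cover is the product of the costs of its pieces. Let $M(U)$ be the least cost, with $M(\emptyset)=1$. The optimal cover is almost surely unique, and $X(U)$ denotes its set of monomers. We write $M=M(V)$ and $X=X(V)$. Finally, $M_0$ is the least cost of a cover of $V$ without monomers, with $M_0=\infty$ if there is none. Thus $\log M_0$ is the value of a random fractional matching problem [8] with logarithmic costs.

**Theorem 1.** *Let $\beta=1,2$ or $4$, let all $\eta_j>0$, and let $D'={\rm diag}(\eta'_j)$ with complex $\eta'_j$. Then*
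$$\left\langle\frac{\det(D'+iH)}{\det(D+iH)^{\beta/2}}\right\rangle=\Gamma(\beta/2)^{-n}\left\langle M^{\beta/2-1}\prod_{j\in X}\frac{\eta'_j}{\eta_j}\right\rangle . \tag{1.2}$$

As an example take $H=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}$ with $A$ square, and let $D'=D=\eta I$ decrease to zero. Then $M_0$ is the optimum of an assignment problem. By monotone convergence, $\langle|\det A|\rangle=\pi^{-n/2}\langle M_0^{-1/2}\rangle$ for real $A$. For quaternion $A$ one gets $\langle(\det A)^{-2}\rangle=\langle M_0\rangle$, with the Dieudonné determinant used in [1].

In this example the rows of $A$ are independent and odd cycles never occur. Our main concern is the general hermitian matrix, where neither is true.

For $\beta=2$ the power of $M$ disappears, and the left side of (1.2) is the generating function of the random set $X$. Let $\mu_v$ be the mean spectral measure of $H$ at the site $v$, so that $\int f\,d\mu_v=\langle f(H)_{vv}\rangle$. Let $\gamma$ be Euler's constant.

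**Theorem 2.** *For $\beta=2$ and arbitrary variances,*
$$\langle\log|\det(D+iH)|\rangle=-\langle\log M\rangle-\gamma n,\qquad \langle\log|\det H|\rangle=-\langle\log M_0\rangle-\gamma n . \tag{1.3}$$
*If all $\eta_j=\eta$, then for every site $v$*
$$\int\frac{\eta^2}{\eta^2+x^2}\,d\mu_v(x)=P(v\in X). \tag{1.4}$$

Since $\mu_v$ is even, (1.4) determines it. The mean density of states of any such matrix, in particular of a complex gaussian band matrix in any dimension, is therefore encoded in the monomer density of a classical ground state.

We use this at the centre of the band of the random hopping model. Wegner's bound on the density of states [9] comes from averaging over the diagonal elements, and gives nothing when $s_{jj}=0$. The estimates for off-diagonal disorder in [10] concern non-zero energies. Zero energy is in fact exceptional on bipartite lattices: the density diverges there for a chain [11], and is predicted to diverge in two dimensions [12]. We show that odd cycles remove the singularity and leave no pseudogap.

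For a graph $G$ on $V$, let $N(I)$ be the set of sites with a neighbour in $I$. Call $I$ *independent* if it contains no edge.

**Theorem 3.** *Let $\beta=2$ and $\delta,d,\kappa>0$. Suppose that*

*(a) $|N(I)|\ge(1+\delta)|I|$ for every independent set $I$;*

*(b) every ball of radius $r$ in $G$ has at most $(1+r)^d$ sites;*

*(c) $\kappa\le s_{jk}\le1$ on the edges of $G$, $s_{jk}=0$ for the other pairs $j\neq k$, and $0\le s_{jj}\le1$.*

*Then there are positive constants $c,C$, depending only on $\delta,d,\kappa$, such that*
$$c\,\varepsilon\le\mu_v([-\varepsilon,\varepsilon])\le C\varepsilon\qquad(v\in V,\ 0<\varepsilon\le1). \tag{1.5}$$

Condition (a) holds with $\delta=2/(g-1)$ for every vertex-transitive graph containing an odd cycle of length $g$. The theorem thus applies, uniformly in the volume, to the triangular and face-centred cubic lattices with periodic boundary conditions. We know of no earlier proof of (1.5) for these lattices without diagonal disorder.

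The correspondence also gives information on matchings. With equal variances, the Mellin transform of $M_0$ is a ratio of gamma functions, like those of the determinants in [1, 2].

**Theorem 4.** *Let $s_{jk}=1$ for all $j,k$, and put $\nu=\lfloor n/2\rfloor$. For $q>-1$,*
$$\langle M_0^{\,q}\rangle=2^{-nq/2}\,(1+q)^{\nu}\,\Gamma(1+q)^n\,\frac{\Gamma(\nu+\frac12)}{\Gamma(\nu+\frac12+\frac{nq}2)} . \tag{1.6}$$
*As $n\to\infty$, the variable $n^{-1/2}\left[\log M_0+\frac n2\log n-(\frac12-\gamma)n\right]$ tends in law to a centred gaussian of variance $\pi^2/6-1$.*

For additive exponential costs, exact results on matchings are found in [13, 14], and a central limit theorem for the assignment problem in [15]. The constant $\frac12-\gamma$ agrees with the first order of the replica expansion for large dimension in [16, eq. (7)].

Several of our ingredients are familiar. The gaussian integral in section 2 is the usual first step of the supersymmetric method. Combining linear programming duality with exponential costs is an idea found in [17]. Expressing the logarithm of a sum as the mean of a randomly perturbed maximum is the Gumbel device of [18]. For real matrices with independent rows, the mean absolute determinant is known to be a mixed volume [19]. The new step is the calculation of section 3, which gives a meaning in the matching problem to each signed cycle of a hermitian determinant.

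Theorem 1 concerns one particular ratio for each $\beta$. It does not give the whole law of $\det H$, and we obtain no formula for the density of states when $\beta=1$ or $4$.

In sections 2 and 3 the two sides of (1.2) are reduced to the same integral. Theorems 2, 3 and 4 are proved in sections 4, 5 and 6.

## 2. The average over the matrices

For $t\in(0,\infty)^V$ put
$$W(t)=\sum_ac_at^a=\sum_j\eta_jt_j+\frac12\sum_{j,k}s_{jk}t_jt_k,\qquad t^a=\prod_jt_j^{a_j}. \tag{2.1}$$
For $q>-1$, give the cycles of a permutation the weights
$$p(j)=\eta'_j+s_{jj}t_j,\qquad p(jk)=(1+q)s_{jk}-s_{jk}^2t_jt_k,$$
$$p(j_1\dots j_m)=(-1)^{m-1}s_{j_1j_2}\cdots s_{j_mj_1}\,t_{j_1}\cdots t_{j_m}\qquad(m\ge3). \tag{2.2}$$
Let $P_q(t)$ be the sum, over all permutations of $V$, of the product of the weights of their cycles. Define
$$J_q(V,\eta)=\int_{(0,\infty)^V}P_q(t)\,e^{-W(t)}\prod_jt_j^q\,dt_j . \tag{2.3}$$
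We show that the left side of (1.2) is $\Gamma(\beta/2)^{-n}J_{\beta/2-1}(V,\eta)$.

Diagonalising $D^{-1/2}HD^{-1/2}$ gives
$$\det(D+iH)^{-\beta/2}=\pi^{-\beta n/2}\int e^{-\varphi^\dagger D\varphi-i\varphi^\dagger H\varphi}\,d\varphi, \tag{2.4}$$
where $\varphi$ has $n$ real, complex or quaternion components. The modulus of the integrand does not depend on $H$, so we may multiply by $\det(D'+iH)$ and average under the integral.

Put $t_j=|\varphi_j|^2$. The real gaussian variable $Q=\varphi^\dagger H\varphi$ satisfies
$$\langle Q^2\rangle=\sum_{j,k}s_{jk}t_jt_k,\qquad \langle h_{jk}Q\rangle=B_{jk}:=s_{jk}\varphi_j\bar\varphi_k .$$
For any polynomial $f$, completing the square gives $\langle f(H)e^{-iQ}\rangle=e^{-\langle Q^2\rangle/2}\langle f(H-iB)\rangle$. The left side of (1.2) is therefore
$$\pi^{-\beta n/2}\int e^{-W(t)}\,\langle\det(D'+B+iH)\rangle\,d\varphi . \tag{2.5}$$

Now expand by (1.1). Different cycles of a permutation contain independent elements, so they can be averaged separately.

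- A fixed point gives $\eta'_j+s_{jj}t_j$.
- A transposition gives $\langle|h_{jk}|^2\rangle-|B_{jk}|^2=\frac\beta2s_{jk}-s_{jk}^2t_jt_k$.
- A longer cycle is linear in each of its independent elements, so only $B$ contributes. Adjacent factors $\bar\varphi_j\varphi_j$ combine into $t_j$.

These are the weights (2.2) with $q=\beta/2-1$. Integration over the direction of $\varphi_j$ replaces $\pi^{-\beta/2}d\varphi_j$ by $t_j^{\beta/2-1}dt_j/\Gamma(\beta/2)$, which proves the assertion.

## 3. The average over the costs

For $U\subset V$ and $q>-1$ put
$$\Omega(U)=M(U)^q\prod_{j\in X(U)}\frac{\eta'_j}{\eta_j},\qquad Z_q(U,\eta)=\langle\Omega(U)\rangle .$$
The mean is finite. Indeed $M(U)^q$ is at most the sum of the $q$-th powers of the costs of all covers, and each of these is integrable. Theorem 1 follows from section 2 and the next statement.

**Proposition.** *For every $q>-1$,*
$$Z_q(V,\eta)=J_q(V,\eta). \tag{3.1}$$

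Both sides are polynomials in the $\eta'_j$, so we may assume $\eta'_j\ge0$.

For $C\subset V$ and positive $t_C=(t_j)_{j\in C}$, let $W_C$ be the part of (2.1) coming from the bonds inside $C$. Put
$$\tilde\eta_k=\eta_k+\sum_{j\in C}s_{jk}t_j\quad(k\notin C),\qquad F_C(t_C)=e^{-W_C}\,Z_q(V\setminus C,\tilde\eta)\prod_{j\in C}t_j^q . \tag{3.2}$$
Fix a site $v$. We shall prove that
$$Z_q(V,\eta)=\sum_{\omega\ni v}\int p(\omega)\,F_C(t_C)\,dt_C . \tag{3.3}$$
Here $\omega$ runs over the oriented cycles through $v$, of all lengths including one and two, and $C$ is the set of sites of $\omega$.

The integral $J_q$ obeys the same recurrence, as one sees by separating the cycle through $v$ in $P_q$. Both quantities equal $1$ on the empty set. Thus (3.3) implies (3.1) by induction on $n$.

**Duality.** Write $\ell_a=\log\xi_a$. Call $u\in\mathbb R^U$ *feasible* if $a\cdot u\le\ell_a$ for all bonds inside $U$, and call a bond *tight* when equality holds.

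Covers are the extreme points of the polytope $\{x\ge0:\sum x_aa=(1,\dots,1)\}$, with $x_a=1$ on monomers and dimers and $x_a=\frac12$ on loops and odd cycles. This is classical [20], and we recall why every extreme point is a cover. The bonds in its support are linearly independent, so each connected component has no more bonds than sites. If some site meets only one bond, its component is a monomer, a loop or a dimer. Otherwise the component is a cycle, and linear independence makes it odd.

By linear programming duality,
$$\log M(U)=\max\Big\{\sum_{j\in U}u_j:\ u\text{ feasible}\Big\}. \tag{3.4}$$
Moreover, a cover and a feasible $u$ are both optimal if and only if all bonds of the cover are tight.

We say that $u_C\in\mathbb R^C$ *extends* if it can be completed to a vector $u\in\mathbb R^V$ such that $a\cdot u\le\ell_a$ for all bonds not inside $C$, and $\sum_{k\notin C}u_k=\log M(V\setminus C)$. This event does not involve the costs inside $C$. From now on $t_j=e^{u_j}$.

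**Lemma 1.** *For fixed $u_C$,*
$$\big\langle\Omega(V\setminus C)\,\mathbf 1\{u_C\text{ extends}\}\big\rangle=Z_q(V\setminus C,\tilde\eta). \tag{3.5}$$

*Proof.* On $V\setminus C$ replace the monomer costs by
$$\tilde\xi_k=\min\Big(\xi_k,\ \min_{j\in C}\xi_{jk}/t_j\Big).$$
These are independent exponential variables of rates $\tilde\eta_k$. Given all the modified costs, the events $\tilde\xi_k=\xi_k$ are independent, with probabilities $\eta_k/\tilde\eta_k$.

The inequalities required of an extension say exactly that it is feasible for the modified costs. By (3.4), $u_C$ extends if and only if the modification leaves $M(V\setminus C)$ unchanged. Almost surely this happens if and only if $\tilde\xi_k=\xi_k$ at every monomer of the modified optimal cover. That cover is then also the original optimal cover. Averaging over these events changes each factor $\eta'_k/\eta_k$ into $\eta'_k/\tilde\eta_k$. ∎

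In particular $0\le Z_q(V\setminus C,\tilde\eta)\le Z_q(V\setminus C,\eta)$, so all the integrals below converge absolutely.

By duality, a piece with set of sites $C$ belongs to the optimal cover of $V$ if and only if there is a $u_C$ which is feasible on $C$, is tight on the bonds of the piece, and extends. In that case the other pieces form the optimal cover of $V\setminus C$, and
$$M=M(V\setminus C)\prod_{j\in C}t_j .$$
We split $Z_q(V,\eta)$ according to the piece containing $v$.

**Monomers, loops and odd cycles.** For these pieces the equations $\xi_a=t^a$ determine $t_C$, and we take $t_C$ as the variable of integration. The exponential factors in the densities of these costs, together with the probability that the other bonds inside $C$ are feasible, give $e^{-W_C}$. By Lemma 1 the contribution of the piece is the integral of $F_C$ against $\prod c_a\,d\xi_a$, with an extra factor $\eta'_v/\eta_v$ for a monomer.

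For a monomer this measure is $\eta'_v\,dt_v$, and for a loop it is $s_{vv}t_v\,dt_v$. Together they give the term $p(v)$ of (3.3).

For an odd cycle the map $u_C\mapsto(u_j+u_k)$ has determinant $\pm2$. The measure is therefore $2\prod s_{jk}\prod_{j\in C}t_j\,dt_j$. This gives the terms of (3.3) belonging to the two orientations of the cycle.

**Dimers.** Fix $w\ne v$ with $s=s_{vw}>0$, and put $U=V\setminus\{v,w\}$. Let $K$ be the set of pairs $(u_v,u_w)$ which extend and which satisfy the monomer and loop inequalities at $v$ and $w$. It is non-empty and does not depend on $\xi_{vw}$.

The set $K$ is the projection of the polyhedron defined by $a\cdot u\le\ell_a$ for all bonds other than $vw$, and by $-a\cdot u\le-\ell_a$ for the bonds of the optimal cover of $U$. Eliminate the variables $u_k$, $k\in U$, one at a time by adding pairs of inequalities (Fourier–Motzkin elimination). After rescaling, every inequality has at most two variables, with coefficients $\pm1$. The variables $u_v,u_w$ occur only with positive sign. Hence
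$$K=\{u_v\le\alpha,\ u_w\le\alpha',\ u_v+u_w\le m\},\qquad \lambda:=\alpha+\alpha'-m\ge0, \tag{3.6}$$
where $m$ is the maximum of $u_v+u_w$ on $K$.

An inequality in two variables arises only by adding two others of that kind. So if $\lambda>0$, the inequality $u_v+u_w\le m$ is a telescoping sum along a walk from $v$ to $w$ through $U$. This walk has an odd number of edges, and its even-numbered edges belong to the optimal cover of $U$.

The dimer $vw$ is in the optimal cover of $V$ if and only if the line $u_v+u_w=\ell_{vw}$ meets $K$, that is, $\ell_{vw}\le m$. Its contribution is thus $\langle\Omega(U)g(m)\rangle$, where
$$g(x)=\int_{-\infty}^xs\,e^{(1+q)y}\exp(-se^y)\,dy .$$
Integration by parts gives
$$\int_Kg''(u_v+u_w)\,du_v\,du_w=\int_{-\infty}^m(\alpha+\alpha'-x)\,g''(x)\,dx=g(m)+\lambda g'(m).$$
On the other hand,
$$g''(u_v+u_w)\,du_v\,du_w=p(vw)\,(t_vt_w)^q\,e^{-st_vt_w}\,dt_v\,dt_w .$$
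Lemma 1 now yields
$$\langle\Omega(U)g(m)\rangle=\int p(vw)\,F_{\{v,w\}}\,dt_v\,dt_w-\langle\Omega(U)\,\lambda\,g'(m)\rangle . \tag{3.7}$$
It remains to show that the last term produces the even cycles.

**Even cycles.** Let $\pi$ be a self-avoiding path from $v$ to $w$ with an odd number of edges, at least three, and let $C$ be its set of sites. The vectors $u_C$ tight on $\pi$ form a line, parametrised by $u_v$. On this line $u_v+u_w$ equals the alternating sum $m_\pi$ of the $\ell_a$ along $\pi$.

Let $\lambda_\pi$ be the length of the interval of values of $u_v$ for which $u_C$ extends and satisfies all inequalities inside $C$ except that of $vw$. Put
$$\Omega_\pi=\Omega(V\setminus C)\prod\xi_a^q,$$
the product being over the even-numbered edges of $\pi$.

**Lemma 2.** *Almost surely,*
$$\Omega(U)\,\lambda\,g'(m)=\sum_\pi\Omega_\pi\,\lambda_\pi\,g'(m_\pi). \tag{3.8}$$

*Proof.* Suppose that $\lambda_\pi>0$, and extend a point of the corresponding interval. The extension is tight on the even-numbered edges of $\pi$ and on the optimal cover of $V\setminus C$. Together these form a cover of $U$, which must be the optimal one. Hence $\Omega(U)=\Omega_\pi$, and the pair $(u_v,u_w)$ lies in $K$.

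An extension of any point of $K$ is tight on this same cover. It therefore satisfies $u_v+u_w\le m_\pi$, with equality exactly when all of $\pi$ is tight. It follows that $m=m_\pi$, and that the interval corresponds to the whole side $u_v+u_w=m$ of $K$. Thus $\lambda_\pi=\lambda$. Different paths have almost surely different values of $m_\pi$, so at most one term of the sum is non-zero.

Conversely suppose that $\lambda>0$. Take extensions $u,u'$ of two different points of that side of $K$. Both are tight on every edge of the walk described after (3.6). Along the walk, $u-u'$ is therefore non-zero and alternates in sign. So a site can recur only after an even number of steps.

Erasing the closed portions of the walk leaves a self-avoiding path $\pi$ whose even-numbered edges are still in the optimal cover of $U$. These edges are dimers of that cover, because $u=u'$ on each of its odd cycles. The remaining pieces cover $V\setminus C$ and are tight for $u$ and $u'$. Hence $u_C$ and $u'_C$ both extend, and $\lambda_\pi>0$. ∎

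To average one term of (3.8), write $\lambda_\pi$ as an integral over $u_v$. The change of variables from $u_v$ and $(\ell_a)_{a\in\pi}$ to $u_C$ has Jacobian $1$. Each edge of $\pi$ has density $c_at^a\exp(-c_at^a)$ in the variable $\ell_a$. The factor $g'(m_\pi)$ supplies the same expression for the edge $vw$, multiplied by $(t_vt_w)^q$. Lemma 1 then gives
$$\langle\Omega_\pi\lambda_\pi g'(m_\pi)\rangle=\int F_C\prod_{jk\in\omega}s_{jk}\prod_{j\in C}t_j\,dt_j=-\int p(\omega)\,F_C\,dt_C, \tag{3.9}$$
where $\omega$ is the oriented cycle formed by $\pi$ followed by the step from $w$ to $v$.

As $w$ and $\pi$ vary, each oriented even cycle of length at least four through $v$ occurs exactly once. By (3.7)–(3.9), the dimers at $v$ contribute precisely the terms of even length in (3.3). This proves (3.3), the Proposition and Theorem 1.

## 4. Complex hermitian matrices

Take $\beta=2$ and differentiate (1.2) with respect to $\eta'_v$ at $D'=D$. We get
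$$\eta_v\big\langle[(D+iH)^{-1}]_{vv}\big\rangle=P(v\in X). \tag{4.1}$$
When all $\eta_j=\eta$, the real part of this equation is (1.4).

The real part of the left side of (4.1) is also the derivative of $\langle\log|\det(D+iH)|\rangle$ with respect to $\log\eta_v$. Write $\xi_j=E_j/\eta_j$, with $E_j$ exponential of rate one. Then $\log M$ is a Lipschitz function of $\log\eta_v$, whose derivative is almost surely $-\mathbf 1\{v\in X\}$. Hence
$$\langle\log|\det(D+iH)|\rangle+\langle\log M\rangle \tag{4.2}$$
does not depend on $D$.

Let $D=\eta I$ and $\eta\to\infty$. Then $\log|\det(D+iH)|-n\log\eta$ decreases to $0$, while $\log M+n\log\eta$ increases to $\sum_j\log E_j$. Since $\langle\log E_j\rangle=-\gamma$, the constant (4.2) is $-\gamma n$.

As $\eta$ decreases to $0$, $|\det(D+iH)|$ decreases to $|\det H|$ and $M$ increases to $M_0$. Monotone convergence gives the second equation of (1.3), both sides being $-\infty$ when $M_0=\infty$. This proves Theorem 2.

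## 5. Random hopping at the centre of the band

We first check the remark following Theorem 3. On a cycle of odd length $g$, a non-empty independent set of size $k$ has at least $k+1$ neighbours, and $k\le(g-1)/2$. Average this over the images of the cycle under the automorphisms of a vertex-transitive graph. The result is (a) with $\delta=2/(g-1)$.

Now assume (a), (b) and (c). The next lemma will bound a dual variable by the costs in a ball of fixed radius.

**Lemma 3.** *There is an $R=R(\delta,d)$ with the following property. Let $\mathcal C$ be a cover of $V$ or of $V\setminus\{v\}$. Then*
$$e_v=\sum_ay_a\,a,\qquad |y_a|\le1, \tag{5.1}$$
*where the sum is over the bonds inside the ball of radius $R$ about $v$. Positive coefficients occur only on edges of $G$, and negative ones only on bonds of $\mathcal C$. If $\mathcal C$ covers $V\setminus\{v\}$, we may also require $y_f\ge-\frac12$ for any one prescribed bond $f$ of $\mathcal C$.*

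*Proof.* Let $\sigma$ be the permutation of the covered sites which fixes monomers and loops, exchanges the ends of each dimer, and rotates each odd cycle by one step. Let $T$ be the set of sites of $f$, or the empty set if no bond is prescribed. Put
$$I_0=\{v\},\qquad I_{k+1}=\{v\}\cup\sigma\big(N(I_k)\setminus T\big).$$
These sets increase. Stop at the first $k$ for which one of the following holds:

(i) $I_k$ contains an edge of $G$;

(ii) $I_k$ is independent, and $N(I_k)\setminus T$ contains a monomer or a loop of $\mathcal C$;

(iii) $I_k$ is independent, and $N(I_k)$ contains both ends of an edge of $\mathcal C$.

Before the stop, $I_k$ is independent, so $v\notin N(I_k)$. Also $N(I_k)$ meets $T$ in at most one site. When $T\ne\emptyset$, the site $v$ is outside the range of $\sigma$ and makes up for this loss. Therefore
$$|I_{k+1}|\ge|N(I_k)|\ge(1+\delta)|I_k| .$$
But $I_k$ lies in the ball of radius $2k$. By (b) the construction stops at some $k\le k_0(\delta,d)$. We take $R=2k_0+2$.

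At the stopping index, if $k\ge1$, the sets $I_k$ and $N(I_{k-1})$ are disjoint. Otherwise (ii) or (iii) would have held one step earlier.

Every $z\in I_k$ is reached from $v$ by a walk $v,j_1,\sigma j_1,\dots,j_r,\sigma j_r$, with the sites $j_1,\dots,j_r$ in $N(I_{k-1})\setminus T$. In cases (ii) and (iii), every $z\in N(I_k)$ is reached by such a walk followed by one more edge. The sites of these walks are alternately inside and outside $I_k$, so erasing closed portions gives self-avoiding paths of the same form.

Let $A_z$ be the sum of the edges of the path to $z$, taken with alternating signs starting with $+$. As a vector, $A_z=e_v-e_z$ for $z\in I_k$ and $A_z=e_v+e_z$ otherwise. The edges with a negative sign belong to $\mathcal C$, and none of them is $f$. In the three cases we use respectively
$$e_v=\tfrac12\big[A_z+A_{z'}+(e_z+e_{z'})\big],\qquad e_v=A_z-e_z,\qquad e_v=\tfrac12\big[A_z+A_{z'}-(e_z+e_{z'})\big].$$
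In the second formula $e_z$ is a monomer or half a loop of $\mathcal C$, different from $f$. In the other two, the edge $zz'$ lies on neither path, since its ends are both inside or both outside $I_k$. All the requirements follow. ∎

Take all $\eta_j=\eta\le1$. Let $u$ be an optimal vector in (3.4) for $U=V$, and write $\ell^\pm=\max(\pm\ell,0)$. If $u$ is tight on $\mathcal C$, then (5.1) gives
$$u_v\le\sum_ay_a\ell_a . \tag{5.2}$$
By (b), a ball of radius $R+1$ contains at most $b=b(\delta,d)$ bonds. All rates are at most one, so $P(\ell_a^->x)\le e^{-x}$ for every bond. For edges we also have $\langle\xi_a\rangle\le1/\kappa$.

**Upper bound.** Suppose that $v\in X$. Then $u_v=\ell_v$, and the other pieces of the optimal cover form a cover $\mathcal C$ of $V\setminus\{v\}$. Apply Lemma 3 once for each bond $f$ of $\mathcal C$ inside the ball of radius $R$. There is at least one such bond, because $v$ has a neighbour.

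Average the resulting representations. All coefficients of the average lie in $[-\theta,1]$, where $\theta=1-1/(2b)<1$. By (5.2),
$$\ell_v\le Y:=\sum_{\text{edges}}\ell_a^++\theta\sum_{a\ne e_v}\ell_a^- ,$$
with both sums restricted to the ball. The variable $Y$ does not involve $\mathcal C$ and is independent of $\xi_v$. Hence
$$P(v\in X)\le P(\xi_v\le e^Y)\le\eta\,\langle e^Y\rangle\le\eta\Big(\frac1\kappa+\frac1{1-\theta}\Big)^{b}=:C_1\eta . \tag{5.3}$$

**Lower bound.** Let $Y'$ be defined like $Y$, but with $\theta=1$ and with the ball of radius $R+1$. Then $\langle Y'\rangle\le b(1+1/\kappa)$.

Suppose that $v\notin X$. If $v$ is covered by a loop, then $u_v=\frac12\ell_{vv}\ge-Y'$. Otherwise $u_v=\ell_{vw}-u_w$ for some neighbour $w$. Apply Lemma 3 at $w$ to the optimal cover of $V$, which does not contain the monomer $v$. It gives $u_w\le Y'$. In both cases $\ell_v\ge u_v\ge-2Y'$.

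Since $Y'$ is independent of $\xi_v$, it follows that
$$P(v\in X)\ge P(\xi_v<e^{-2Y'})\ge\frac\eta2\,\langle e^{-2Y'}\rangle\ge\frac\eta2\,e^{-2b(1+1/\kappa)}=:c_1\eta . \tag{5.4}$$

**The spectral measure.** Equations (1.4) and (5.3), with $\eta=\varepsilon$, give $\mu_v([-\varepsilon,\varepsilon])\le2C_1\varepsilon$. For $\varepsilon>1$ this holds trivially. Integrating by parts, we obtain for any $\Lambda\ge1$
$$\int_{|x|>\Lambda\eta}\frac{\eta^2}{x^2}\,d\mu_v(x)\le\frac{4C_1\eta}{\Lambda}.$$
Choose $\Lambda=8C_1/c_1$. Then (1.4) and (5.4) imply $\mu_v([-\Lambda\eta,\Lambda\eta])\ge c_1\eta/2$. Taking $\eta=\varepsilon/\Lambda$ completes the proof of Theorem 3.

## 6. Equal variances

Let all $s_{jk}=1$, $\eta'_j=0$ and $\eta_j=\eta$. The cycle expansion of section 2 shows that
$$P_q(t)=\big\langle\det\big(\varphi\varphi^\dagger+i\sqrt{1+q}\,H\big)\big\rangle,\qquad \varphi_j=\sqrt{t_j},$$
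where $H$ is complex hermitian with unit variances. By unitary invariance we may replace $\varphi\varphi^\dagger$ by ${\rm diag}(\rho,0,\dots,0)$, with $\rho=\sum t_j$.

For a matrix of order $k$, $\langle\det(iH)\rangle$ counts the pairings of $k$ objects. It is $(k-1)!!$ for even $k$ and zero for odd $k$. Therefore
$$P_q(t)=(1+q)^\nu\,(2\nu-1)!!\;\rho^{\,n-2\nu}. \tag{6.1}$$

The left side of (3.1) is now $\langle M_0^q\,\mathbf 1\{X=\emptyset\}\rangle$, which increases to $\langle M_0^q\rangle$ as $\eta$ decreases to zero. On the right side Dirichlet's integral gives
$$\langle M_0^q\rangle=(1+q)^\nu(2\nu-1)!!\,\frac{\Gamma(1+q)^n}{\Gamma(n+nq)}\int_0^\infty\rho^{\,nq+2n-2\nu-1}e^{-\rho^2/2}\,d\rho . \tag{6.2}$$
Evaluating the integral and using the duplication formula, we arrive at (1.6).

The cumulants of $\log M_0$ are the derivatives of the logarithm of (1.6) at $q=0$. With $\psi=\Gamma'/\Gamma$, the first two are
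$$\langle\log M_0\rangle=\nu-\gamma n-\frac n2\Big[\log2+\psi\big(\nu+\tfrac12\big)\Big]=-\frac n2\log n+\Big(\frac12-\gamma\Big)n+O(1), \tag{6.3}$$
$${\rm Var}(\log M_0)=\frac{\pi^2n}6-\nu-\frac{n^2}4\,\psi'\big(\nu+\tfrac12\big)=\Big(\frac{\pi^2}6-1\Big)n+O(1). \tag{6.4}$$
Each higher cumulant is $O(n)$, because $\psi^{(k-1)}(x)=O(x^{1-k})$ for $k\ge2$. After division of $\log M_0$ by $\sqrt n$, all cumulants beyond the second tend to zero. This proves Theorem 4.

As a check, (1.3) and (6.3) give
$$\langle\log|\det H|\rangle=\frac n2\Big[\log2+\psi\big(\nu+\tfrac12\big)\Big]-\nu .$$
For the weight $e^{-n\,{\rm tr}H^2}$ the matrix is divided by $\sqrt{2n}$. Then $\exp\big(n^{-1}\langle\log|\det H|\rangle\big)$ tends to $1/\sqrt{2e}$, the constant obtained in [1].

## References

[1] G. M. Cicuta and M. L. Mehta, Probability density of determinants of random matrices, J. Phys. A 33 (2000) 8029.

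[2] M. L. Mehta and J.-M. Normand, Probability density of the determinant of a random Hermitian matrix, J. Phys. A 31 (1998) 5377.

[3] R. Delannay and G. Le Caër, Distribution of the determinant of a random real-symmetric matrix from the Gaussian orthogonal ensemble, Phys. Rev. E 62 (2000) 1526.

[4] G. Ben Arous, P. Bourgade and B. McKenna, Exponential growth of random determinants beyond invariance, arXiv:2105.05000.

[5] M. Rudelson and O. Zeitouni, Singular values of Gaussian matrices and permanent estimators, arXiv:1301.6268.

[6] M. Disertori, H. Pinson and T. Spencer, Density of states for random band matrices, arXiv:math-ph/0111047.

[7] F. J. Dyson, Quaternion determinants, Helv. Phys. Acta 45 (1972) 289.

[8] C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, The random fractional matching problem, J. Stat. Mech. (2018) 053301.

[9] F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B 44 (1981) 9.

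[10] F. Klopp and S. Nakamura, A note on Anderson localization for the random hopping model, J. Math. Phys. 44 (2003) 4975.

[11] F. J. Dyson, The dynamics of a disordered linear chain, Phys. Rev. 92 (1953) 1331.

[12] R. Gade, Anderson localization for sublattice models, Nucl. Phys. B 398 (1993) 499.

[13] J. Wästlund, The mean field traveling salesman and related problems, Acta Math. 204 (2010) 91.

[14] J. Wästlund, Moment generating functions in combinatorial optimization: Bipartite matching, arXiv:2602.07563.

[15] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.

[16] J. Houdayer, J. H. Boutet de Monvel and O. C. Martin, Comparing mean field and Euclidean matching problems, arXiv:cond-mat/9803195.

[17] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid, On linear programs with random costs, Math. Programming 35 (1986) 3.

[18] T. Hazan and T. Jaakkola, On the partition function and random maximum a-posteriori perturbations, Proc. 29th International Conference on Machine Learning (2012).

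[19] Z. Kabluchko and D. Zaporozhets, Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields, J. Math. Sci. 199 (2014) 168.

[20] M. L. Balinski, Integer programming: methods, uses, computation, Management Sci. 12 (1965) 253.
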